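\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PL}{\mathcal{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Reg}{\text{\rm D-Regret}_f}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Dynamic Regret for Lipschitz Costs\\ via Shortest Paths through the Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universal strategy of \citet{salas23} bounds the dynamic regret of Lipschitz cost functions by the total motion of their minimizer sets. This quantity can grow with the horizon even when one action is optimal in every round. We replace it by the length $\PL_T^\circ$ of the \emph{shortest} path that visits these sets in order. For arbitrary, possibly non-convex, $1$-Lipschitz costs in dimension $n$, we give a randomized algorithm with expected dynamic regret $O(n\sqrt{\log(2+T/n)}\,\PL_T^\circ)$. A matching lower bound determines the minimax regret on a ball up to absolute constants, jointly in the dimension, horizon, path length and radius. For convex costs, a deterministic algorithm achieves $O(\sqrt{n\log(n+1)}\,\PL_T^\circ)$ at every horizon. Here convex body chasing gives a horizon-free factor of $n$, and $\sqrt n$ is necessary. Both algorithms also compete with paths through approximate minimizers, and both can be made to retain the earlier guarantee.
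\end{abstract}

\section{Introduction}

Online optimization is a game played over $T$ rounds. In round $t$, a learner picks $x_t$ in a closed convex set $\X\subseteq\R^n$, is shown a cost function $f_t:\X\to\R$, and pays $f_t(x_t)$. In a changing environment, a common measure of performance is the (worst-case) dynamic regret
\[
\Reg(x_{1:T})=\sum_{t=1}^T\big(f_t(x_t)-f_t^*\big),\qquad f_t^*=\min_{x\in\X}f_t(x).
\]
Let $\F_t^*$ be the set of minimizers of $f_t$, and put the origin at the learner's starting point. \citet{salas23} reduces this problem to predicting a point of $\F_t^*$. The main theorem of that paper shows that, for $K_f$-Lipschitz costs of any type,
\begin{equation}\label{eq:salas}
\Reg=O\Big(K_f\big(\dist(0,\F_1^*)+\PL_T^*\big)\Big),\qquad
\PL_T^*=\sum_{t=2}^T\sup_{x\in\X}\big\|\Pi_{\F_t^*}(x)-\Pi_{\F_{t-1}^*}(x)\big\|.
\end{equation}
This bound charges for the motion of every part of the sets $\F_t^*$. A player who knew the costs in advance could stay optimal by travelling only
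\[
\PL_T^\circ=\min\Big\{\sum_{t=1}^T\|u_t-u_{t-1}\|:\ u_0=0,\ u_t\in\F_t^*\Big\}\ \le\ \dist(0,\F_1^*)+\PL_T^*.
\]
The difference matters. Section~\ref{sec:motivation} gives convex costs in the plane with $\PL_T^\circ\le1$ on which the method behind \eqref{eq:salas} has regret $\Omega(\sqrt T)$.

We determine how well an online learner can do in terms of $\PL_T^\circ$. Under Lipschitz continuity alone, Theorem~\ref{thm:main} gives
\[
\E\,\Reg=O\Big(K_f\,n\sqrt{\log(2+T/n)}\;\PL_T^\circ\Big),
\]
and Theorem~\ref{thm:minimax} shows that the factor is optimal for all $T\ge n\ge1$. This settles the path-length rate for non-convex costs, a class that \citet{salas23} singles out for future work. The construction has three steps:
\begin{itemize}
\item We summarize the past by a work function, which records the cheapest way to reach each point.
\item We choose a distribution that trades the work function against entropy at about $\log(T/n)$ spatial scales. The gradients of these entropies combine into a martingale, so their sum grows like the square root of the number of scales.
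\item We discard the points from which the work function falls steeply, and sample from the rest. A maximal inequality shows that half of the mass survives.
\end{itemize}
We also obtain the following:
\begin{itemize}
\item The bound holds for every comparator path, with a constant multiple of that path's excess cost added. It can therefore improve on \eqref{eq:salas} even when all minimizers are unique.
\item For convex costs, the factor drops to $\sqrt{n\log(n+1)}$, with no dependence on the horizon or on the diameter of $\X$ (Theorem~\ref{thm:convex}).
\item Either guarantee can be achieved simultaneously with \eqref{eq:salas} (Corollary~\ref{cor:both}).
\end{itemize}
Like \eqref{eq:salas}, our results need full-information feedback. They concern regret only, and we do not claim polynomial running time. In the convex case, a factor $\sqrt{\log(n+1)}$ remains between the upper and lower bounds.

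\section{Related Work}

We review bounds on dynamic regret first, and then the prediction and chasing of sets.

\subsection{Dynamic Regret}

Path-length bounds originate with \citet{zinkevich03}. Three kinds of later results are relevant here.
\begin{itemize}
\item \emph{Bounds linear in the motion of the minimizers.} These were proved by \citet{mokhtari16}, \citet{yang16}, \citet{zhang17} and \citet{zhao21}. With full information, replaying the previous minimizer already gives such a bound. It involves the minimizers that the learner selects, or the quantity $\PL_T^*$ of \citet{zhang17}, and not the best selection in hindsight.
\item \emph{Bounds against arbitrary comparators for convex costs.} On a bounded domain, the optimal regret against paths of length $P$ is $\Theta(\sqrt{T(1+P)})$ \citep{zhang18}. For smooth nonnegative costs, $T$ can be replaced by a small-loss quantity \citep{zhao20}. Without smoothness, \citet{sakaue26} obtains regret $O(\sqrt n+n^{1/4}\sqrt\Delta)$ on the unit ball against a \emph{fixed} comparator of excess cost $\Delta$, using only subgradients.
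\item \emph{Bounds for non-convex Lipschitz costs.} Static regret of order $\sqrt T$ is attainable \citep{suggala20}. The dynamic bounds of \citet{heliou20} and \citet{xu24} use the variation of the function values and carry a factor $T^{2/3}$.
\end{itemize}

\subsection{Uniclass Prediction and Set Chasing}

In uniclass prediction \citep{crammer06}, the learner predicts a target vector without side information. Our targets are the sets $\F_t^*$. A \emph{chasing} algorithm sees each set first, moves into it, and pays for the movement. Playing the chaser's previous position turns a competitive ratio $c$ into the regret bound $cK_f\PL_T^\circ$.

For convex sets \citep{friedman93}, the Steiner point methods of \citet{argue20} and \citet{sellke20} give $c=O(\min\{n,\sqrt{n\log T}\})$. \citet{christianson26} proves that $c=\Omega(n)$ when the horizon is unrestricted, so Theorem~\ref{thm:convex} cannot come from a competitive ratio for chasing. For nested sets, \citet{chen26} attain the optimal ratio $\Theta(\sqrt n)$.

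Chasing arbitrary sets is a metrical task system \citep{borodin92}. The ratio $O(\log^2N)$ on $N$ points \citep{bubeck19}, applied to a net of $T^{O(n)}$ points, leads to a factor $O(n^2\log^2T)$. We borrow several ideas from this literature: work functions, their regularization \citep{abernethy10}, and entropies summed over scales \citep{bubeck19,ebrahimnejad21}. Our lower bound is in the spirit of recursive diamond constructions \citep{newman03,bubeck23}.

\section{Preliminaries}

\subsection{Notation}

Table~\ref{tab:notation} lists our notation. The letter $C$ denotes an absolute constant that may change between occurrences. All asymptotic notation hides absolute constants only.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$[m]$, \ $s_+$ & $\{1,\dots,m\}$, \ $\max\{s,0\}$\\
$\|x\|$, \ $\|X\|_{L^p}$ & Euclidean norm, \ $(\E\|X\|^p)^{1/p}$\\
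$\Pi_F(x)$ & a nearest point to $x$ in the closed set $F$, with a fixed rule for ties\\
$\E_q$, \ $\delta_x$ & expectation under the law $q$, \ point mass at $x$\\
$h$, \ $\KL$ & differential entropy, \ relative entropy\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Definitions}

\begin{definition}[Path length and excess cost]
For a sequence $u_{1:T}$, set $u_0=0$ and $\PL(u)=\sum_{t=1}^T\|u_t-u_{t-1}\|$. If all $u_t\in\X$, set $\Ex(u)=\sum_{t=1}^T(f_t(u_t)-f_t^*)$.
\end{definition}

\begin{definition}[Surrogate loss]
For $y\in\R^n$, let $g_t(y)=\inf_{x\in\X}\{(f_t(x)-f_t^*)/K_f+\|y-x\|\}$.
\end{definition}

\begin{definition}[Work function]
Let $R>0$, and let $\B$ be $\R^n$ or a closed ball centered at $0$. For $y\in\B$, set
\[
W_0(y)=R\|y\|,\qquad W_t(y)=\min_{z\in\B}\big\{W_{t-1}(z)+g_t(z)+R\|y-z\|\big\}.
\]
\end{definition}

\subsection{Assumptions}

\begin{assumption}[Lipschitz costs]\label{ass:lip}
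The set $\X$ is closed, convex and contains $0$. Each $f_t$ attains its minimum on $\X$ and is $K_f$-Lipschitz, for a known $K_f>0$. The cost sequence does not depend on the learner's random draws.
\end{assumption}

The next assumption is used only for the algorithm of Section~\ref{sec:convex}.

\begin{assumption}[Convex costs]\label{ass:convex}
Each $f_t$ is convex.
\end{assumption}

\section{Our Shortest-Path Strategy}\label{sec:strategy}

\subsection{Motivation}\label{sec:motivation}

Let $\X$ be the unit disc around a unit vector $c\in\R^2$, and let $\varepsilon=T^{-1/2}$. Let $f_t$ be the distance to the line through $c$ that makes angle $t\varepsilon$ with the segment $[c,0]$. The point $c$ is always optimal, so $\PL_T^\circ\le1$. With the squared uniclass loss and unit step size, the algorithm of \citet{salas23} projects onto each line in turn. Its regret is $\sum_{t=1}^T\sin\varepsilon\,\cos^{t-1}\varepsilon=\Omega(\sqrt T)$. To do better, the learner should remember which actions have remained good, and the work function holds this information.

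The surrogate $g_t$ is nonnegative and $1$-Lipschitz, and it equals $(f_t-f_t^*)/K_f$ on $\X$. Projection onto $\X$ does not increase the distance to any point of $\X$, so $g_t(\Pi_\X(y))\le g_t(y)$. Our algorithms choose $y_t\in\R^n$ and play $x_t=\Pi_\X(y_t)$, which gives
\begin{equation}\label{eq:reduction}
\Reg(x_{1:T})\le K_f\sum_{t=1}^Tg_t(y_t).
\end{equation}
By induction, each $W_t$ is $R$-Lipschitz, and for all $u_1,\dots,u_T\in\B$,
\begin{equation}\label{eq:work}
W_t\ge W_{t-1}+\inf_\B g_t\ge W_{t-1},\qquad W_T(u_T)\le\sum_{t=1}^Tg_t(u_t)+R\,\PL(u).
\end{equation}
We therefore look for a smoothed minimum of $W_t$ that rises by a constant fraction of the learner's loss in every round. The smaller the $R$ for which this is possible, the better the regret.

The obstacle is that $W_t(y)$ can equal $W_{t-1}(y)$ even when $g_t(y)$ is large. This happens if $W_{t-1}$ descends from $y$ at its full slope $R$ to a zero of $g_t$. The learner must put its mass where no such descent exists.

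\subsection{Multiscale Entropy for Lipschitz Costs}

Fix a radius $D>0$ and a power of two $m\ge2$. Let $\B$ be the ball of radius $D$, and put $\sigma_k=D2^{-k}$ for every integer $k$. Take independent random vectors $U_1,G_1,\dots,U_m,G_m$ as follows. The coordinates of $\sqrt n\,U_k$ are independent with density $p(s)\propto(1-s^2)_+^5$, and $G_k\sim N(0,I_n/(9nm))$. Set
\[
Z_k=\sum_{j=k}^m\sigma_j(U_j+G_j),\qquad k\in[m].
\]
For a compactly supported law $q$, let $q_k$ be the density of $X+Z_k$, where $X\sim q$ is independent of the noise. Define
\[
S_k(q)=\sigma_kh(q_k),\qquad \phi_k^q(x)=-\sigma_k\,\E\log q_k(x+Z_k),\qquad S=\sum_{k=1}^mS_k,\qquad\phi^q=\sum_{k=1}^m\phi_k^q .
\]
Up to an additive constant, $\phi^q$ is the first variation of $S$ at $q$. Our smoothed minimum is
\begin{equation}\label{eq:Phi}
\Phi(W)=\min\{\E_qW-S(q):\ q\text{ a probability measure on }\B\}.
\end{equation}
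For continuous $W$ the minimum is attained, since the objective is weakly continuous in $q$ by dominated convergence.

The following lemma is the core of the analysis. Adding the contributions of the $m$ scales separately would put $m$ in place of $\sqrt m$.

\begin{lemma}\label{lem:descent}
There is an absolute constant $C_0\ge10$ with the following property. For every law $q$ on $\B$, a point $X\sim q$ satisfies, with probability at least $1/2$,
\[
\phi^q(X)-\phi^q(y)\le\tfrac12C_0\,n\sqrt m\,\|X-y\|\qquad\text{for all }y\in\B\text{ with }\|X-y\|\ge\sigma_m.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

\begin{algorithm}[ht]
\caption{Trimmed Multiscale Entropy}\label{alg:entropy}
\begin{algorithmic}[1]
\STATE \textbf{Input:} radius $D>0$ and a power of two $m\ge2$. Set $R=C_0n\sqrt m$.
\FOR{$t=1,2,\dots$}
\STATE Let $q$ attain $\Phi(W_{t-1})$ in \eqref{eq:Phi}.
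\STATE Let $A$ be the set of $x\in\B$ such that $W_{t-1}(x)-W_{t-1}(y)\le\frac R2\|x-y\|$ for all $y\in\B$ with $\|x-y\|\ge\sigma_m$.
\STATE Draw $y_t\sim q(\cdot\mid A)$ and play $\Pi_\X(y_t)$.
\STATE Observe $f_t$ and form $W_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
In every round of Algorithm~\ref{alg:entropy}, $q(A)\ge1/2$ and
\begin{equation}\label{eq:step}
\E\,g_t(y_t)\le640\big(\Phi(W_t)-\Phi(W_{t-1})\big)+1600\,\sigma_m.
\end{equation}
Consequently, for all $T$ and all $u_1,\dots,u_T\in\B$,
\begin{equation}\label{eq:tuned}
\sum_{t=1}^T\E\,g_t(y_t)\le C\Big(\sum_{t=1}^Tg_t(u_t)+n\sqrt m\,\PL(u)+nD+TD2^{-m}\Big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

Doubling removes both input parameters and gives our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:lip}, there is a randomized algorithm such that, for every $T$ and every $u_1,\dots,u_T\in\X$,
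\[
\E\,\Reg(x_{1:T})\le C\Big(\Ex(u)+K_f\,n\sqrt{\log(2+T/n)}\;\PL(u)\Big).
\]
In particular, $\E\,\Reg\le CK_f\,n\sqrt{\log(2+T/n)}\,\PL_T^\circ$. The algorithm knows neither $T$ nor any path length, and $\X$ may be unbounded.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

To obtain only the bound in terms of $\PL_T^\circ$, one can run the algorithm on the costs $\dist(\cdot,\F_t^*)$. It then uses only the minimizer sets and does not need $K_f$.

\subsubsection{Optimality of the Rate}

\begin{theorem}\label{thm:minimax}
Let $n,T\ge1$ and $L>0$. Let $\X$ be the ball of radius $D\in(0,\infty]$ around $0$, and put $\rho=\min\{D,L\}$. Then
\[
\inf_{\text{\rm learner}}\ \sup_{f_{1:T}}\ \E\,\Reg
=\Theta\left(K_f\min\left\{T\rho,\ nL\sqrt{\log\Big(2+\frac{T\rho}{nL}\Big)}\right\}\right).
\]
The infimum is over randomized learners, and the supremum is over sequences that satisfy Assumption~\ref{ass:lip} and $\PL_T^\circ\le L$.
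\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

Thus the factor $\sqrt{\log T}$ is unavoidable even on an interval. Randomization is also necessary when $n\ge2$. Against a deterministic learner on the unit ball, take $f_t(x)=(\frac12T^{-1/n}-\|x-x_t\|)_+$. By comparing volumes, these functions have a common zero in the ball. Hence $\PL_T^\circ\le1$, while the regret is $\frac12T^{1-1/n}$.

\subsection{A Trimmed Steiner Point for Convex Costs}\label{sec:convex}

For convex costs, a single linear perturbation can replace the hierarchy of scales. Take $\B=\R^n$ and
\[
\tau^2=2\log(4n+4),\qquad r=2\tau\sqrt n,\qquad R=2r,\qquad\gamma=N(0,\tau^2I_n).
\]
For $\|\theta\|<R$, let $H_t(\theta)=\min_y\{W_t(y)-\langle\theta,y\rangle\}$. The minimum is attained because $W_t\ge R\|\cdot\|$. The function $H_t$ is concave, and for almost every $\theta$ the minimizer is unique and equals $z_t(\theta)=-\nabla H_t(\theta)$.

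The functional Steiner point of \citet{sellke20} is an average of these minimizers, and its analysis uses an average of $H_t$ as the potential. We keep such a potential but change the point. For $\|v\|\le1$, define
\[
\Theta_v=\{\theta:\|\theta\|\le r,\ \langle\theta,v\rangle\le\tau^2\},\qquad
\mathcal C_t(v)=\Big\{2\!\int w\,z_{t-1}\,d\gamma:\ 0\le w\le\mathbf 1_{\Theta_v},\ \int w\,d\gamma=\tfrac12\Big\}.
\]
Thus $\mathcal C_t(v)$ consists of averages that ignore the Gaussian tail in direction $v$. As in the classical proof of the centerpoint theorem, Helly's theorem supplies one point that serves all directions.

\begin{algorithm}[ht]
\caption{Trimmed Steiner Point}\label{alg:steiner}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Choose $y_t\in\bigcap_{\|v\|\le1}\mathcal C_t(v)$ and play $\Pi_\X(y_t)$.
\STATE Observe $f_t$ and form $W_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

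\begin{theorem}\label{thm:convex}
Under Assumptions~\ref{ass:lip} and~\ref{ass:convex}, Algorithm~\ref{alg:steiner} is well defined. For every $T$ and every $u_1,\dots,u_T\in\X$,
\[
\Reg(x_{1:T})\le2e^2\Big(\Ex(u)+4K_f\sqrt{2n\log(4n+4)}\;\PL(u)\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

The hypercube example of \citet{friedman93} shows that a factor $\sqrt n$ is needed. On the unit ball, let $f_t(x)=|\langle e_t,x\rangle-\epsilon_t/\sqrt n|$ for $t\in[n]$, where $e_t$ is the $t$-th basis vector and the $\epsilon_t$ are independent random signs. Then $\PL_n^\circ\le1$, and every learner has expected regret at least $\sqrt n$.

Finally, the dimension-free bound \eqref{eq:salas} can be kept alongside the new ones.

\begin{corollary}\label{cor:both}
The algorithms of Theorems~\ref{thm:main} and~\ref{thm:convex} can be modified to keep their guarantees up to absolute constants and also satisfy $\E\,\Reg\le7K_f(\dist(0,\F_1^*)+\PL_T^*)$.
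\end{corollary}
\begin{proof}
See Appendix~\ref{app:both}.
\end{proof}

\section{Conclusion and Future Work}

With full information, the dynamic regret of Lipschitz costs is controlled by the shortest path through their minimizers. For $T\ge n$, the optimal factor multiplying its length is $\Theta(n\sqrt{\log(2+T/n)})$. Convexity removes the dependence on the horizon and reduces the factor to at most $O(\sqrt{n\log(n+1)})$.

We have not determined whether $O(\sqrt n)$ is attainable for convex costs. It would also be useful to find a polynomial-time version of Algorithm~\ref{alg:steiner}, and to reduce the coefficient of $\Ex(u)$ to nearly one.

\begin{thebibliography}{99}\small

\bibitem[Abernethy et~al.(2010)]{abernethy10}
J.~Abernethy, P.~Bartlett, N.~Buchbinder, and I.~Stanton. A regularization approach to metrical task systems. In \emph{ALT}, 2010.

\bibitem[Argue et~al.(2020)]{argue20}
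C.~J. Argue, A.~Gupta, G.~Guruganesh, and Z.~Tang. Chasing convex bodies with linear competitive ratio. In \emph{SODA}, 2020.

\bibitem[Blachman(1965)]{blachman65}
N.~M. Blachman. The convolution inequality for entropy powers. \emph{IEEE Transactions on Information Theory}, 11, 1965.

\bibitem[Borodin et~al.(1992)]{borodin92}
A.~Borodin, N.~Linial, and M.~Saks. An optimal on-line algorithm for metrical task system. \emph{Journal of the ACM}, 39, 1992.

\bibitem[Bubeck et~al.(2019)]{bubeck19}
S.~Bubeck, M.~B. Cohen, J.~R. Lee, and Y.~T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. In \emph{SODA}, 2019.

\bibitem[Bubeck et~al.(2023)]{bubeck23}
S.~Bubeck, C.~Coester, and Y.~Rabani. The randomized $k$-server conjecture is false! In \emph{STOC}, 2023.

\bibitem[Burkholder(1988)]{burkholder88}
D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158, 1988.

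\bibitem[Chen et~al.(2026)]{chen26}
Z.~Chen, Y.~Liang, and X.~Wang. Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.

\bibitem[Christianson(2026)]{christianson26}
N.~Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

\bibitem[Crammer et~al.(2006)]{crammer06}
K.~Crammer, O.~Dekel, J.~Keshet, S.~Shalev-Shwartz, and Y.~Singer. Online passive-aggressive algorithms. \emph{JMLR}, 7, 2006.

\bibitem[Ebrahimnejad and Lee(2021)]{ebrahimnejad21}
F.~Ebrahimnejad and J.~R. Lee. Multiscale entropic regularization for MTS on general metric spaces. arXiv:2111.10908, 2021.

\bibitem[Friedman and Linial(1993)]{friedman93}
J.~Friedman and N.~Linial. On convex body chasing. \emph{Discrete \& Computational Geometry}, 9, 1993.

\bibitem[H\'eliou et~al.(2020)]{heliou20}
A.~H\'eliou, M.~Martin, P.~Mertikopoulos, and T.~Rahier. Online non-convex optimization with imperfect feedback. In \emph{NeurIPS}, 2020.

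\bibitem[Mokhtari et~al.(2016)]{mokhtari16}
A.~Mokhtari, S.~Shahrampour, A.~Jadbabaie, and A.~Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. In \emph{CDC}, 2016.

\bibitem[Newman and Rabinovich(2003)]{newman03}
I.~Newman and Y.~Rabinovich. A lower bound on the distortion of embedding planar metrics into Euclidean space. \emph{Discrete \& Computational Geometry}, 29, 2003.

\bibitem[Sakaue(2026)]{sakaue26}
S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

\bibitem[Salas(2023)]{salas23}
A.~Salas. Universal online optimization in dynamic environments via uniclass prediction. arXiv preprint, February 2023.

\bibitem[Sellke(2020)]{sellke20}
M.~Sellke. Chasing convex bodies optimally. In \emph{SODA}, 2020.

\bibitem[Suggala and Netrapalli(2020)]{suggala20}
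A.~S. Suggala and P.~Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. In \emph{ALT}, 2020.

\bibitem[Xu and Zhang(2024)]{xu24}
Z.~Xu and L.~Zhang. Online non-convex learning in dynamic environments. In \emph{NeurIPS}, 2024.

\bibitem[Yang et~al.(2016)]{yang16}
T.~Yang, L.~Zhang, R.~Jin, and J.~Yi. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. In \emph{ICML}, 2016.

\bibitem[Zhang et~al.(2017)]{zhang17}
L.~Zhang, T.~Yang, J.~Yi, R.~Jin, and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. In \emph{NeurIPS}, 2017.

\bibitem[Zhang et~al.(2018)]{zhang18}
L.~Zhang, S.~Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In \emph{NeurIPS}, 2018.

\bibitem[Zhao and Zhang(2021)]{zhao21}
P.~Zhao and L.~Zhang. Improved analysis for dynamic regret of strongly convex and smooth functions. In \emph{L4DC}, 2021.

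\bibitem[Zhao et~al.(2020)]{zhao20}
P.~Zhao, Y.-J. Zhang, L.~Zhang, and Z.-H. Zhou. Dynamic regret of convex and smooth functions. In \emph{NeurIPS}, 2020.

\bibitem[Zinkevich(2003)]{zinkevich03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:strategy}}

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Each $q_k$ is a compactly supported law convolved with a Gaussian. It is therefore smooth and positive with Gaussian tails, $\log q_k$ grows at most quadratically, and $\nabla\log q_k$ grows at most linearly. This justifies the differentiations and integrations by parts below. For an interval $I\subseteq[m]$, write $S_I=\sum_{k\in I}S_k$ and $\phi_I=\sum_{k\in I}\phi^q_k$.

\paragraph{Step 1: three elementary facts.}
First, for compactly supported laws $q$ and $q'$, the definitions give
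\begin{equation}\label{eq:cross}
\E_{q'}\phi_k^q=S_k(q')+\sigma_k\KL(q_k'\|q_k).
\end{equation}

Second, let $q$ be a law on $\B$. Then $h(q_k)\ge h(\sigma_kU_k)=n\log(\sigma_k/\sqrt n)+nh(p)$. Also $\E\|X+Z_k\|^2\le9D^2$, so the Gaussian maximum-entropy bound gives $h(q_k)\le n\log(CD/\sqrt n)$. Hence, for all laws $q,q'$ on $\B$,
\begin{equation}\label{eq:range}
|S_k(q)-S_k(q')|\le Cnk\sigma_k.
\end{equation}

Third, $q_k$ is a mixture of translates of the density of $\sigma_kG_k$. Thus $\log q_k(y)+9nm\|y\|^2/(2\sigma_k^2)$ is the logarithm of a Laplace transform, and so it is convex. It follows that $\nabla^2\phi_k^q\preceq(9nm/\sigma_k)I_n$. Summing over $k\in I$ gives
\begin{equation}\label{eq:hessian}
\nabla^2\phi_I\preceq\frac{18n}{r_I}I_n,\qquad\text{where } r_I=\frac{\sigma_{\max I}}m.
\end{equation}

\paragraph{Step 2: cancellation between scales.}
We claim that for any jointly distributed bounded random vectors $X\sim q$ and $X'\sim q'$,
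\begin{equation}\label{eq:transport}
|S_I(q)-S_I(q')|\le Cn\sqrt{|I|}\;\|X-X'\|_{L^{4/3}}.
\end{equation}
Take the noise independent of $(X,X')$. For $\alpha\in[0,1]$, let $q^\alpha$ be the law of $X_\alpha=X+\alpha(X'-X)$. Put $Y_k=X_\alpha+Z_k$ and $\xi_k=\nabla\log q_k^\alpha(Y_k)$. If $\kappa_k$ is the density of $Z_k$, then
\[
\partial_\alpha q_k^\alpha(y)=-\operatorname{div}\E\big[\kappa_k(y-X_\alpha)(X'-X)\big].
\]
Integration by parts gives
\begin{equation}\label{eq:derivative}
\frac{d}{d\alpha}S_I(q^\alpha)=-\E\Big\langle\sum_{k\in I}\sigma_k\xi_k,\ X'-X\Big\rangle.
\end{equation}

We use the following score identity \citep{blachman65}, obtained by differentiating a convolution. If $V$ and $V'$ are independent and $V$ has a $C^1$ density $a$ with bounded integrable gradient, then the density $a^+$ of $V+V'$ satisfies
\[
\nabla\log a^+(V+V')=\E[\nabla\log a(V)\mid V+V'].
\]

Apply it first with $V=\sigma_kU_k$. This gives $\sigma_k\xi_k=\E[\zeta_k\mid Y_k]$, where $\zeta_k$ has coordinates $\sqrt n\,(p'/p)(\sqrt n\,U_{k,i})$. Since $\int(p'/p)^4p<\infty$, we have $\|\zeta_k\|_{L^4}\le Cn$. Hence $\|\sigma_k\xi_k\|_{L^4}\le Cn$.

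Apply it next with $V=Y_{k+1}$, for $k<m$. This gives $\xi_k=\E[\xi_{k+1}\mid Y_k]$. The vectors $Y_1,\dots,Y_{k-1}$ arise from $Y_k$ by adding noise independent of $(Y_k,Y_{k+1})$. Therefore $\xi_k=\E[\xi_{k+1}\mid Y_1,\dots,Y_k]$, and $(\xi_k)$ is a martingale.

Write $I=\{i,\dots,j\}$ and $s_k=\sum_{l=k}^j\sigma_l\le2\sigma_k$. Summation by parts gives
\[
\sum_{k\in I}\sigma_k\xi_k=s_i\xi_i+\sum_{k=i+1}^js_k(\xi_k-\xi_{k-1}).
\]
The terms on the right form a martingale difference sequence $(d_k)_{k\in I}$ with $\|d_k\|_{L^4}\le Cn$. Burkholder's inequality in Hilbert space \citep{burkholder88} states that $\|\sum d_k\|_{L^4}\le3\|(\sum\|d_k\|^2)^{1/2}\|_{L^4}$. By Minkowski's inequality, this is at most $3(\sum\|d_k\|_{L^4}^2)^{1/2}\le Cn\sqrt{|I|}$. H\"older's inequality in \eqref{eq:derivative} and integration over $\alpha$ prove \eqref{eq:transport}.

\paragraph{Step 3: descent at one radius.}
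From now on, $q$ is a law on $\B$ and $X\sim q$. For $s>0$, let
\[
\Gamma_{I,s}(x)=\frac1s\sup_{\|e\|\le s}\big(\phi_I(x)-\phi_I(x+e)\big).
\]
Fix $\lambda>0$ and let $\pi=\Pr(\Gamma_{I,s}(X)>\lambda)$. On this event, set $X'=X+e$, where $\|e\|\le s$ and $\phi_I(X)-\phi_I(X+e)>\lambda s$. By continuity, $e$ can be chosen measurably from a countable dense set. Off the event, set $X'=X$. Let $q'$ be the law of $X'$. By \eqref{eq:cross} and \eqref{eq:transport},
\[
\lambda s\pi\le\E[\phi_I(X)-\phi_I(X')]\le S_I(q)-S_I(q')\le Cn\sqrt{|I|}\,s\,\pi^{3/4}.
\]
Therefore
\begin{equation}\label{eq:weak}
\Pr\big(\Gamma_{I,s}(X)>\lambda\big)\le\frac{Cn^4|I|^2}{\lambda^4}.
\end{equation}

\paragraph{Step 4: all radii at once.}
We use dyadic chaining, as in the Rademacher--Menshov inequality. Let $b=\log_2m$. For $j\in\{-1,\dots,m-1\}$, define
\[
I_j=\{k\in[m]:j-b<k\le j+2b\},\qquad
\Omega_j(x)=\frac1{\sigma_j}\sum_{j+2b<k\le m}\Big(\phi^q_k(x)-\min_\B\phi^q_k\Big).
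\]
Empty sums are zero. For a constant $M\ge1$, consider three conditions on $x$:
\begin{enumerate}
\item[(a)] $\Gamma_{I,r_I}(x)\le Mn\sqrt m\,(|I|/m)^{1/8}$ for every dyadic interval $I\subseteq[m]$;
\item[(b)] $\Gamma_{I_j,\sigma_j}(x)\le Mn\sqrt m$ for every $j$;
\item[(c)] $\sum_j\Omega_j(x)\le Mn$.
\end{enumerate}
There are $m/2^l$ dyadic intervals of length $2^l$. By \eqref{eq:weak}, $X$ violates (a) with probability at most
\[
\frac C{M^4}\sum_{l=0}^b\frac m{2^l}\Big(\frac{2^l}m\Big)^{3/2}\le\frac C{M^4}.
\]
It violates (b) with probability at most $C(m+1)(3b)^2/(M^4m^2)\le C/M^4$.

For (c), \eqref{eq:cross} gives $\phi_k^q(y)\ge S_k(\delta_y)=S_k(\delta_0)$ and $\E\phi_k^q(X)=S_k(q)$. By \eqref{eq:range},
\[
\E\,\Omega_j(X)\le\frac{Cnm}{\sigma_j}\sum_{k>j+2b}\sigma_k\le\frac{Cn}m.
\]
Since $\Omega_j\ge0$ on $\B$, Markov's inequality shows that (c) fails with probability at most $C/M$. Fix an absolute constant $M$ for which all three conditions hold with probability at least $1/2$.

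Let $x\in\B$ satisfy them, and let $y\in\B$ with $s=\|x-y\|\ge\sigma_m$. Choose $j\in\{-1,\dots,m-1\}$ with $\sigma_j/2\le s\le\sigma_j$. We split $\phi^q(x)-\phi^q(y)$ by scale. By (b), the scales in $I_j$ contribute at most $2Mn\sqrt m\,s$. By (c), the scales $k>j+2b$ contribute at most $2Mns$.

The remaining scales $1\le k\le j-b$ form a disjoint union of dyadic intervals, at most one of each length. Each such interval $I$ has $r_I\ge\sigma_j\ge s$. By \eqref{eq:hessian}, the function
\[
\psi(a)=\phi_I(x)-\phi_I\Big(x+a\,\frac{y-x}s\Big)+\frac{9na^2}{r_I}
\]
is convex, and $\psi(0)=0$. Thus
\[
\frac{\phi_I(x)-\phi_I(y)}s\le\frac{\psi(s)}s\le\frac{\psi(r_I)}{r_I}\le\Gamma_{I,r_I}(x)+9n.
\]
By (a), the sum over these intervals is at most
\[
Mn\sqrt m\sum_{l=0}^b(2^l/m)^{1/8}+9n(b+1)\le Cn\sqrt m.
\]
Adding the three contributions gives $\phi^q(x)-\phi^q(y)\le Cn\sqrt m\,s$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

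Write $W=W_{t-1}$, $g=g_t$, $\Delta=W_t-W\ge0$ and $\phi=\phi^q$.

\paragraph{Optimality of $q$.}
By \eqref{eq:cross}, every law $q'$ on $\B$ satisfies
\begin{equation}\label{eq:expansion}
\E_{q'}W-S(q')=\E_{q'}(W-\phi)+\sum_k\sigma_k\KL(q_k'\|q_k).
\end{equation}
Take $q'=(1-\epsilon)q+\epsilon\delta_y$ with $y\in\B$. The densities $(\delta_y)_k$ and $q_k$ are convolutions of compactly supported laws with the same Gaussian. Their ratio grows at most exponentially, so their $\chi^2$-divergence is finite. Hence the last sum in \eqref{eq:expansion} is at most $\epsilon^2$ times a finite quantity independent of $\epsilon$.

Letting $\epsilon\downarrow0$, minimality of $q$ gives $W(y)-\phi(y)\ge\E_q(W-\phi)=\Phi(W)$ for all $y\in\B$. Equality must then hold $q$-almost everywhere. In particular, $q$-almost every $x$ satisfies $W(x)-W(y)\le\phi(x)-\phi(y)$ for all $y\in\B$. The set $A$ is Borel, since its complement in $\B$ is $\sigma$-compact, and Lemma~\ref{lem:descent} gives $q(A)\ge1/2$. Moreover, \eqref{eq:expansion} yields
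\begin{equation}\label{eq:growth}
\Phi(W_t)-\Phi(W)\ge\inf_{q'}\Big\{\E_{q'}\Delta+\sum_k\sigma_k\KL(q_k'\|q_k)\Big\}.
\end{equation}

\paragraph{The work function rises near $A$.}
Let $x\in A$ with $g(x)\ge2\sigma_m$, and let $x'\in\B$ with $\|x'-x\|\le g(x)/10$. We claim that
\begin{equation}\label{eq:rise}
\Delta(x')=\min_{z\in\B}\big\{W(z)-W(x')+R\|x'-z\|+g(z)\big\}\ge g(x)/2.
\end{equation}
If $\|z-x\|\le g(x)/2$, then $g(z)\ge g(x)/2$, and the other three terms have a nonnegative sum. Otherwise $\|z-x\|>g(x)/2\ge\sigma_m$. By the Lipschitz property of $W$ and the definition of $A$, the expression in braces is then at least
\[
W(z)-W(x)+R\|x-z\|-2R\|x-x'\|\ge\frac R2\|x-z\|-\frac R5g(x)\ge\frac R{20}g(x).
\]
Since $R\ge10$, this proves \eqref{eq:rise}.

\paragraph{The potential rises.}
Suppose first that $\max_\B g>80D$. Then $\min_\B g\ge\frac12\max_\B g$, and \eqref{eq:work} gives $\Phi(W_t)-\Phi(W)\ge\frac12\max_\B g$. This implies \eqref{eq:step}. So assume that $g\le80D$ on $\B$.

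For $k\in[m]$, let $A_k=\{x\in A:g(x)\ge80\sigma_k\}$. Let $A_k'$ and $A_k''$ be its open neighborhoods in $\R^n$ of radii $4\sigma_k$ and $8\sigma_k$. By \eqref{eq:rise}, $\Delta\ge40\sigma_k$ on $A_k''\cap\B$. Because the $\sigma_k$ decrease geometrically,
\begin{equation}\label{eq:layers}
\Delta\ge\sum_k\sigma_k\mathbf 1_{A_k''}\quad\text{on }\B.
\end{equation}

We have $\|U_j\|\le1$. Since $3\sqrt{nm}\ge\sqrt n+2\sqrt m$, Gaussian concentration gives $\Pr(\|G_j\|>1)\le e^{-2m}$. Thus $\|Z_k\|<4\sigma_k$ except with probability at most $me^{-2m}\le2^{-m}$. For any law $q'$ on $\B$, it follows that
\[
q_k(A_k')\ge q(A_k)-2^{-m},\qquad q_k'(A_k')\le q'(A_k'')+2^{-m}.
\]
The Gibbs variational inequality, applied to $-\mathbf 1_{A_k'}$, gives
\[
\KL(q_k'\|q_k)+q_k'(A_k')\ge-\log\big(1-(1-e^{-1})q_k(A_k')\big)\ge\tfrac12q_k(A_k').
\]
Hence $\KL(q_k'\|q_k)+q'(A_k'')\ge\frac12q(A_k)-2\cdot2^{-m}$. Multiply by $\sigma_k$, sum over $k$, and use \eqref{eq:growth} and \eqref{eq:layers}:
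\[
\Phi(W_t)-\Phi(W)\ge\frac12\sum_k\sigma_kq(A_k)-2\sigma_m.
\]

On $A$ we have $g\le160(\sigma_m+\sum_k\sigma_k\mathbf 1_{A_k})$. Indeed, either $g(x)<80\sigma_m$, or the least $k\in[m]$ with $x\in A_k$ satisfies $g(x)\le160\sigma_k$. Therefore
\[
\E\,g(y_t)\le2\int_Ag\,dq\le320\Big(\sigma_m+\sum_k\sigma_kq(A_k)\Big)\le640\big(\Phi(W_t)-\Phi(W)\big)+1600\sigma_m.
\]

\paragraph{Summation.}
We have $\Phi(W_T)\le W_T(u_T)-S(\delta_0)$ and $\Phi(W_0)\ge-\max_qS(q)$. By \eqref{eq:range}, $\max_qS(q)-S(\delta_0)\le Cn\sum_kk\sigma_k\le CnD$. Summing \eqref{eq:step} and using \eqref{eq:work} proves \eqref{eq:tuned}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $m_t$ be the least power of two $m\ge2$ with $t2^{-m}\le n$. An \emph{epoch} is a maximal interval of rounds on which $m_t$ is constant. Each epoch is treated as a new game starting from the origin.

Fix an epoch with parameter $m$, and renumber its rounds up to time $T$ as $1,\dots,T'$. Let $V_0=0$ and
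\[
V_t=\min_{w_1,\dots,w_t\in\R^n}\Big\{\PL(w)+\frac1{n\sqrt m}\sum_{s=1}^tg_s(w_s)\Big\}.
\]
The minimum is attained by coercivity, and $V_t$ is nondecreasing. Since $g_t(0)\le g_t(w_t)+\PL(w)$, we have $g_t(0)\le n\sqrt m\,V_t$.

If $V_{t-1}=0$, set $D_t=0$ and $y_t=0$. Otherwise, let $D_t$ be the least number $2^i$, $i\in\mathbb Z$, that is at least $V_{t-1}$. Draw $y_t$ as Algorithm~\ref{alg:entropy} with parameters $(D_t,m)$ would after seeing $g_1,\dots,g_{t-1}$.

Let $D^{(1)}<\dots<D^{(J)}\le2V_{T'}$ be the values taken by $D_t$, and let $t_i$ be the last round that uses $D^{(i)}$. An optimal path for $V_{t_i-1}\le D^{(i)}$ stays in the ball of radius $D^{(i)}$. By \eqref{eq:tuned}, nonnegativity of the losses and $T'2^{-m}\le n$, the rounds before $t_i$ that use $D^{(i)}$ have expected surrogate loss at most $Cn\sqrt m\,D^{(i)}$. This also holds when $D^{(i)}=0$, because then $g_t(0)=0$ for $t<t_i$.

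Round $t_i$ itself costs at most $D^{(i)}+g_{t_i}(0)\le D^{(i)}+n\sqrt m\,V_{t_i}$. Here $V_{t_i}\le D^{(i+1)}$ for $i<J$, and $V_{t_J}=V_{T'}$. Summing the geometric series, the epoch costs at most $Cn\sqrt m\,V_{T'}$.

The restriction of $u$ to the epoch has length at most $\PL(u)$, including its first step from the origin. So the cost of the epoch is at most
\[
C\sum_{t\text{ in the epoch}}g_t(u_t)+Cn\sqrt m\,\PL(u).
\]
The epochs are disjoint, and their values of $\sqrt m$ sum to at most $C\sqrt{m_T}\le C\sqrt{\log(2+T/n)}$. The theorem follows from \eqref{eq:reduction}. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

By scaling, take $K_f=1$.

\paragraph{Upper bound.}
A shortest path through the minimizers stays in the ball of radius $\rho$. Always playing $0$ therefore costs at most $T\rho$. For the other term, run Algorithm~\ref{alg:entropy} with radius $\rho$ and the least power of two $m\ge2$ such that $T\rho2^{-m}\le nL$. By \eqref{eq:tuned}, the expected regret is at most $CnL\sqrt m$, and $m\le C\log(2+T\rho/(nL))$.

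\paragraph{A code.}
Let $\beta=\max\{1,\lfloor n/8\rfloor\}$, so that $n/16\le\beta\le n$. There are $2^\beta$ vectors in $\{\pm n^{-1/2}\}^n$ that pairwise differ in at least $n/4$ coordinates. For $n<8$, take two opposite vectors. For $n\ge8$, choose them greedily: by Hoeffding's inequality, each choice excludes at most a fraction $e^{-n/8}$ of the cube. Index these codewords by $\{0,1\}^\beta$.

Let $\mathbb L=4n^{-1/2}\mathbb Z^n$. For distinct codewords $c$ and $c'$, any two points of $c+\mathbb L$ and $c'+\mathbb L$ differ by at least $2n^{-1/2}$ in at least $n/4$ coordinates. Hence
\begin{equation}\label{eq:cosets}
\dist(c+\mathbb L,\ c'+\mathbb L)\ge1.
\end{equation}

\paragraph{A short curve.}
Let $\ell\ge1$ be an integer, $N=\lceil L/\rho\rceil\le2L/\rho$, and $\lambda=L/(N\sqrt\ell)\le\rho$. For each level $k=0,\dots,\ell-1$, divide $[0,N\lambda]$ into blocks of length $\lambda8^{-k}$. For a block $I$ with midpoint $s_I$, put
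\[
a_I=|I|/8,\qquad\Lambda_I(s)=(a_I-|s-s_I|)_+ .
\]
Give each block an independent uniformly random codeword $c_I$, and define $u(s)=\sum_I\Lambda_I(s)\,c_I$. Then $u(0)=0$ and $\|u(s)\|\le\lambda/7$, so the curve lies in $\X$.

If $I\subsetneq J$, the breakpoints of $\Lambda_J$ are endpoints of blocks at the level of $I$. Thus $\Lambda_J'$ is constant inside $I$, while $\int_I\Lambda_I'=0$. The functions $\Lambda_I'$ are therefore pairwise orthogonal. For every choice of codewords,
\[
\int\|u'\|^2=\sum_I\frac{|I|}4=\frac{\ell N\lambda}4,\qquad\text{so}\qquad\int\|u'\|\le\frac{N\lambda\sqrt\ell}2\le L
\]
by Cauchy--Schwarz.

Now evaluate the curve at $s_I$. The tents of all smaller blocks vanish there, as do those of the other blocks at the same level. For a larger block $J$, both $a_J$ and $s_I-s_J$ are integer multiples of $|I|/2=4a_I$, and hence so is $\Lambda_J(s_I)$. It follows that
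\begin{equation}\label{eq:residue}
u(s_I)\in a_I(c_I+\mathbb L).
\end{equation}

\paragraph{The costs.}
Process the blocks in increasing order of their midpoints, spending $\beta$ rounds on each. In the $i$-th round of block $I$, let $F$ be the union of the sets $a_I(c+\mathbb L)$ over all codewords $c$ whose first $i$ index bits agree with those of $c_I$. The cost in this round is $\dist(\cdot,F)$, restricted to $\X$. By \eqref{eq:residue}, it vanishes at $u(s_I)$. So all minima are zero and $\PL_T^\circ\le L$.

Given the earlier costs, the $i$-th bit is uniform. By \eqref{eq:cosets}, its two values lead to sets at distance at least $a_I$ from each other. Any action therefore has conditional expected cost at least $a_I/2$. The construction uses $N\beta(8^\ell-1)/7$ rounds and forces expected regret at least
\[
\frac\beta2\sum_Ia_I=\frac{\beta\ell N\lambda}{16}\ge\frac{nL\sqrt\ell}{256}.
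\]

If $T\ge N\beta$, take the largest $\ell$ for which the construction fits in $T$ rounds, and pad it with zero costs. Then $\ell\ge1$ and $8^{\ell+1}>7T/(N\beta)\ge T\rho/(nL)$. Hence $\ell=\Omega(\log(2+T\rho/(nL)))$.

If $T<N\beta$, take $\ell=1$ and stop after $T$ rounds. Each round costs at least $\lambda/16\ge\rho/32$ in expectation.

In both cases the costs are independent of the learner, so some fixed choice of codewords forces the stated expected regret. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\paragraph{Existence of $y_t$.}
For $\|\theta\|\le r=R/2$, comparing the minimizer with the origin gives
\begin{equation}\label{eq:zbound}
\tfrac R2\|z_{t-1}(\theta)\|\le H_{t-1}(\theta)\le W_{t-1}(0).
\end{equation}
The admissible weights $w$ form a convex, weakly compact subset of $L^2(\gamma)$. So each $\mathcal C_t(v)$ is convex and compact.

Markov's inequality gives $\gamma(\|\theta\|>r)\le1/4$. For $\|v\|\le1$, we also have $\gamma(\langle\theta,v\rangle>\tau^2)\le e^{-\tau^2/2}=1/(4n+4)$. Hence the intersection $E$ of any $n+1$ sets $\Theta_v$ has $\gamma(E)\ge1/2$. The weight $w=\mathbf 1_E/(2\gamma(E))$ is admissible for all of them. Thus any $n+1$ of the sets $\mathcal C_t(v)$ meet, and by Helly's theorem they all do.

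\paragraph{One round.}
The function $g_t$ is convex, being an infimal convolution of convex functions. Let $v$ be a subgradient at $y_t$, so that $\|v\|\le1$. Since $g_t\ge0$, for every $a\in[0,1]$ and every $z$,
\[
g_t(z)\ge a\big(g_t(y_t)+\langle v,z-y_t\rangle\big).
\]
For $\|\theta\|<R$, the definition of $W_t$ gives $H_t(\theta)=\min_z\{W_{t-1}(z)+g_t(z)-\langle\theta,z\rangle\}$. Let $\|\theta\|\le r+1$ and note that $r+2<R$. Then
\[
H_t(\theta)\ge H_{t-1}(\theta-av)+a\big(g_t(y_t)-\langle v,y_t\rangle\big).
\]
Put $\psi(\theta)=g_t(y_t)+\langle v,z_{t-1}(\theta)-y_t\rangle$. For almost every such $\theta$, the last inequality reads
\[
H_t(\theta)-H_{t-1}(\theta)\ge\int_0^a\psi(\theta-sv)\,ds.
\]
By concavity of $H_{t-1}$, the integrand is nonincreasing in $s$. Maximizing over $a$ therefore gives
\[
H_t(\theta)-H_{t-1}(\theta)\ge\int_0^1\psi(\theta-sv)_+\,ds.
\]

Let $\Psi_t=\int_{\|\theta\|\le r+1}H_t\,d\gamma$. For $\theta\in\Theta_v$ and $s\in[0,1]$, we have $\|\theta+sv\|\le r+1$. The ratio of the Gaussian densities at $\theta+sv$ and $\theta$ is
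\[
\exp\Big(-\frac{s\langle\theta,v\rangle+s^2\|v\|^2/2}{\tau^2}\Big)\ge e^{-2}.
\]
Let $w$ be a weight witnessing $y_t\in\mathcal C_t(v)$. A change of variables gives
\[
\Psi_t-\Psi_{t-1}\ge e^{-2}\int_{\Theta_v}\psi_+\,d\gamma\ge e^{-2}\int w\psi\,d\gamma=\frac{g_t(y_t)}{2e^2}.
\]

\paragraph{Summation.}
We have $H_0=0$ and $H_T(\theta)\le W_T(u_T)-\langle\theta,u_T\rangle$. The linear term integrates to zero by symmetry, so $\Psi_T\le W_T(u_T)$. Hence $\sum_tg_t(y_t)\le2e^2W_T(u_T)$. Now apply \eqref{eq:reduction} and \eqref{eq:work} with $R=4\sqrt{2n\log(4n+4)}$. \qed

\subsection{Proof of Corollary~\ref{cor:both}}\label{app:both}

Both algorithms satisfy $\|y_t\|\le4\PL_T^\circ$ for $t\le T$. For Theorem~\ref{thm:main}, this follows from $D_t\le2V_{t-1}\le2\PL_T^\circ$. For Theorem~\ref{thm:convex}, it follows from \eqref{eq:zbound} and $W_{t-1}(0)\le2R\PL_T^\circ$.

Let $p_0=0$ and $p_t=\Pi_{\F_t^*}(0)$, and put
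\[
a_t=\sum_{s\le t}\E\,g_s(y_s),\qquad b_t=\sum_{s\le t}\|p_s-p_{s-1}\|.
\]
Both numbers are known after round $t$, and $\PL_T^\circ\le b_T\le\dist(0,\F_1^*)+\PL_T^*$. In round $t$, follow the original algorithm if $a_{t-1}\le b_{t-1}$, and play $p_{t-1}$ otherwise.

The rounds of the first kind have expected surrogate loss at most $a_T$. If $t$ is the last of them, their loss is also at most
\[
a_{t-1}+\E\,g_t(y_t)\le b_T+4\PL_T^\circ+g_t(0)\le6b_T.
\]
The rounds of the second kind have loss at most $b_T$, since $g_t(p_{t-1})\le\|p_t-p_{t-1}\|$. If $t$ is the last of them, their loss is also at most
\[
b_{t-1}+\|p_{t-1}\|+g_t(0)\le2a_T+g_t(u_t)+\PL(u)
\]
for every comparator path $u$. The total is thus at most $\min\{7b_T,\ 3a_T+\Ex(u)/K_f+\PL(u)\}$. The proofs of the two theorems bound $a_T$, and \eqref{eq:reduction} completes the argument. \qed

\end{document}
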